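# A Sharp Arithmetic Limit on Probabilistic Shaping of PAM with Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mappings from $m$ uniform bits to a centered equidistant (PAM) constellation with at most $n$ points are studied for the real additive white Gaussian noise channel, at fixed signal-to-noise ratio (SNR) and for $m\to\infty$. The exact exponent of the smallest gap to capacity is determined whenever $n/m\to\infty$. At every SNR, $O(m)$ points suffice for a gap below $2^{-m}$, which answers a question of Böcherer. Above approximately $-3.92$ dB, any $n$ with $n/m\to\infty$ attains the exponent of the best unrestricted constellations. Below this threshold, attaining that exponent takes $\exp(\Theta(\sqrt m))$ points, and the constant is determined. The obstruction comes from the primes that do not divide the number of labels.

## I. Introduction

Many good codes produce uniformly distributed symbols, whereas the additive white Gaussian noise (AWGN) channel calls for a Gaussian input. Gallager's remedy [1, p. 208] is a many-to-one mapping from $M$ equiprobable labels to the signal points. The resulting probability mass function (pmf) is *$M$-type*, i.e., its entries are multiples of $1/M$. For binary codes, $M=2^m$. The coding effort grows with $m$, and the resolution required of the modulator grows with the number $n$ of equidistant levels. Both should be small.

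Abbe and Barron [2] obtained a gap to capacity of $O(2^{-m})$ with $2^m$ freely placed points (*geometric shaping*). For $m+1$ equidistant points with binomial probabilities (*probabilistic shaping*), they obtained $O(1/m)$. Böcherer [3] improved the second scheme numerically by optimizing over centered equidistant constellations and $2^m$-type pmfs. He asked whether probabilistic shaping can reach the scaling of geometric shaping. A sufficiently fine grid can imitate any constellation, so the substance of the question is the number of points. It has two parts.

- **Q1** How fast can the gap decrease with $m$ bits and $n$ equidistant points?
- **Q2** How many equidistant points are needed to match the best geometric shaping?

This work answers both at the level of exponents, for centered constellations, fixed SNR $s$, and $n/m\to\infty$. The smallest gap is $M^{-E+o(1)}$, where

$$
E=\min\Bigl\{\alpha(s),\ \tfrac23\bigl(\lambda+\sqrt{\lambda^2+3}\bigr)^2\Bigr\},\qquad \lambda=\frac{\ln n}{\sqrt{\ln M}} .
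$$

Here $\alpha(s)$ is the exponent of optimal geometric shaping, given in (2). The second term is the main finding. It does not depend on the SNR, and it equals $2+o(1)$ whenever $\ln n=o(\sqrt m)$. A gap with exponent above $2$ forces the normalized moments of the input to satisfy an exact integer recurrence. Fermat's little theorem then makes one coefficient of this recurrence divisible by many primes, and the prime number theorem converts this into a lower bound on $n$. An explicit mapping meets the bound.

Sec. II gives the model, earlier work and the main result. Secs. III and IV prove one converse for each term of the minimum. Sec. V constructs the mappings, and Sec. VI combines the bounds.

## II. Problem Statement

### A. Gap to Capacity

The channel is $Y=X+Z$ with $Z\sim\mathcal N(0,1)$. An *input* is a random variable $X$ with finitely many values and $\mathbb E X^2\le s$. Let $\varphi,\gamma,q$ be the centered Gaussian densities of variances $1,s,1+s$, and let $p_Y$ be the output density. The gap to capacity is

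$$
D(X):=\tfrac12\ln(1+s)-\mathbb I(X;Y)=\mathbb D(p_Y\Vert q)+\frac{s-\mathbb EX^2}{2(1+s)} .
$$

Relative entropy dominates the squared Hellinger distance, so

$$
\int(\sqrt{p_Y}-\sqrt q)^2\le D(X). \tag{1}
$$

*PAM* always means a centered constellation $\Delta\{-(k-1),-(k-3),\dots,k-1\}$, with arbitrary $\Delta>0$. Points may have probability zero. Let $D(M,n)$ be the infimum of $D(X)$ over $M$-type inputs on PAM with at most $n$ points. Let $D_{\rm geo}(M)$ be the infimum over inputs that are uniform on $M$ arbitrary points.

Throughout, $L=\ln M$, $G\sim\mathcal N(0,1)$ is independent of all other variables, and limits refer to $M\to\infty$. Constants $C$ may depend on $s$ and on other fixed parameters.

### B. Previous Results

For $n$ points with unrestricted probabilities, Wu and Verdú [4] obtained a gap that is exponentially small in $n$, using Gauss quadrature and a Hermite expansion. Ma, Wu and Yang [5] proved a lower bound $e^{-Cn}$. Hence $n=o(m)$ allows only the exponent zero. Polyanskiy and Wu [6] bounded the gap under a peak constraint. These bounds do not account for the denominator $M$.

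Several tools below have earlier sources. Rescaled Hermite functions are used for Gaussian kernel quadrature in [7]. Bounding $1/M$ by an outer quadrature weight is Bernstein's idea for equal-weight quadrature; see [8]. The pigeonhole step in Lemma 3 is Pisot's; see [9, Ch. I]. Congruences and the prime number theorem are used in [10] to bound the size of exact rational designs. The rounding in Sec. V is a form of high-order $\Sigma\Delta$ noise shaping [11], [12].

### C. Main Result

Define

$$
t=\frac1{\sqrt{1+2s}},\qquad \tau=\operatorname{artanh}t,\qquad \alpha(s)=\Bigl(t+\frac1t\Bigr)\tau, \tag{2}
$$

$$
\rho(\lambda)=\tfrac23\bigl(\lambda+\sqrt{\lambda^2+3}\bigr)^2,\qquad \rho^{-1}(\beta)=(\beta-2)\sqrt{\frac{3}{8\beta}}\quad(\beta\ge2). \tag{3}
$$

Since $\alpha=(1+t^2)(1+t^2/3+t^4/5+\cdots)$, it decreases continuously from $\infty$ to $1$ as $s$ increases. It equals $2$ at $s^*\approx0.405$, i.e., at about $-3.92$ dB.

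**Proposition 1.** *Fix $s>0$. Let $M=2^m$, and let $n=n(m)$ satisfy $n/m\to\infty$. Then*

$$
-\frac{\ln D(M,n)}{\ln M}=\min\Bigl\{\alpha(s),\ \rho\Bigl(\frac{\ln n}{\sqrt{\ln M}}\Bigr)\Bigr\}+o(1).
$$

*Moreover, $D_{\rm geo}(M)=M^{-\alpha(s)+o(1)}$.*

The second term depends on the prime factors of $M$, as the next statement shows.

**Proposition 2.** *Fix $s>0$. If $M$ runs through the factorials and $\ln n/\ln\ln M\to\infty$, then $D(M,n)=M^{-\alpha(s)+o(1)}$.*

## III. Convergence Rate: Arbitrary Constellations

### A. Hermite Expansion

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions. They satisfy $|h_k|\le1$, and the unitary Fourier transform of $h_k$ is $(-i)^kh_k$. The space $V_K=\operatorname{span}\{h_k:k<K\}$ consists of the polynomials of degree below $K$ multiplied by $e^{-\xi^2/2}$. For $f\in V_K$,

$$
\|f\|_\infty\le\sqrt K\|f\|_2,\qquad\text{and hence}\qquad \|f\|_2\le\sqrt K\|f\|_1. \tag{4}
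$$

Mehler's formula states that for $\theta>0$,

$$
\sum_k e^{-\theta k}h_k(\xi)h_k(\eta)=\frac{1}{\sqrt{\pi(1-e^{-2\theta})}}\exp\Bigl(\frac{\xi\eta}{\sinh\theta}-\frac{\xi^2+\eta^2}{2\tanh\theta}\Bigr).
$$

In particular,

$$
\sum_k e^{-2\theta k}h_k(\xi)^2=C_\theta\, e^{-\xi^2\tanh\theta}. \tag{5}
$$

Define $a,b>0$ by $a^2=t(1+s)/s$ and $b^2=1/(2t(1+s))$. Then $ab=\sinh\tau$ and $\alpha(s)=2\tau sa^2$. Comparing quadratic forms with Mehler's formula gives, for a constant $c_s>0$,

$$
\frac{\varphi(y-x)\gamma(x)}{\sqrt{q(y)}}=c_s\sum_k e^{-\tau k}h_k(ax)h_k(by). \tag{6}
$$

For a linear combination $\nu$ of point masses and $\gamma$, put $\|\nu\|_\chi^2=\int(\nu*\varphi)^2/q$. By (6) and Parseval's identity,

$$
\|\nu\|_\chi^2=\frac{c_s^2}{b}\sum_k e^{-2\tau k}\Bigl(\int\frac{h_k(ax)}{\gamma(x)}\,\nu(dx)\Bigr)^2. \tag{7}
$$

If $X$ has law $\mu$, then $\|\mu-\gamma\|_\chi^2$ is the $\chi^2$-divergence of $p_Y$ from $q$. It is therefore at least $\mathbb D(p_Y\Vert q)$.

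**Lemma 1.** *If $f\in V_K$ and $e^{2\tau K}D(X)\le1$, then*

$$
\Bigl|\mathbb E\frac{f(aX)}{\gamma(X)}-\int f(ax)\,dx\Bigr|\le Ce^{\tau K}\sqrt{D(X)}\,\|f\|_2 .
$$

*Proof.* Write $f=\sum_{k<K}f_kh_k$ and define

$$
\psi(y)=\frac{b}{c_s\sqrt{q(y)}}\sum_{k<K}f_ke^{\tau k}h_k(by).
$$

By (6), $\mathbb E\psi(x+Z)=f(ax)/\gamma(x)$. The quantity to be bounded is thus $|\int\psi\,(p_Y-q)|$.

Orthogonality gives $\int\psi^2q\le Ce^{2\tau K}\|f\|_2^2$. By (5), $\sum_ke^{-2\tau k}h_k(by)^2$ is a constant multiple of $q(y)$. Since $e^{\tau k}\le e^{2\tau K}e^{-\tau k}$ for $k<K$, Cauchy–Schwarz gives $\|\psi\|_\infty\le Ce^{2\tau K}\|f\|_2$. The claim follows from (1) and

$$
p_Y-q=2\sqrt q\,(\sqrt{p_Y}-\sqrt q)+(\sqrt{p_Y}-\sqrt q)^2. \qquad\blacksquare
$$

### B. Converse

**Proposition 3.** *Let $\beta>\alpha(s)$. For all large $M$, every $M$-type input has $D(X)>M^{-\beta}$.*

*Proof.* Suppose $D(X)\le M^{-\beta}$. We find a mass point of probability less than $1/M$. Fix $\alpha(s)<\beta_1<\beta_2<\beta$ and put

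$$
\xi_0=\sqrt{\beta_1L/\tau},\qquad r=\lfloor\beta_2L/(4\tau)\rfloor,\qquad K=2r+1 .
$$

Let $e_k(\xi)=2^{-1/4}h_k(\xi/\sqrt2)$, and let $(\pi_k)$ be the Poisson pmf with mean $\xi_0^2/4$. The generating function of the Hermite polynomials gives

$$
\sqrt{\varphi(\xi-\xi_0)}=\sum_k\sqrt{\pi_k}\,e_k(\xi).
$$

Let $u$ be the partial sum over $k<r$. Since $\beta_2>\beta_1$, the probability $\pi_r$ is exponentially small in $L$, and the later ones decrease geometrically. Also $|e_k|\le1$ and $\|\xi e_k\|_2=\sqrt{2k+1}$. The remainder therefore tends to zero uniformly, and in $L^2$ with weight $1+(\xi-\xi_0)^2$.

It follows that $F_1=u^2$ and $F_2=(2-(\xi-\xi_0)^2)u^2$ have integrals $1+o(1)$ and bounded $L^1$ norms. Both lie in $V_K$. Because $e^{\tau K}\sqrt{D(X)}\le CM^{(\beta_2-\beta)/2}$, Lemma 1 and (4) give

$$
\mathbb E\bigl[F_i(aX)/\gamma(X)\bigr]=1/a+o(1),\qquad i=1,2.
$$

The case $i=2$ yields a mass point $x$ with $|ax-\xi_0|<\sqrt2$. At this point $F_1(ax)\ge\varphi(\sqrt2)-o(1)$. The case $i=1$ then gives

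$$
0<\Pr(X=x)\le C\gamma(x)=M^{-\beta_1/\alpha(s)+o(1)}<1/M,
$$

which is impossible for an $M$-type pmf. $\blacksquare$

## IV. Convergence Rate: Equidistant Constellations

**Proposition 4.** *Let $0\le\lambda<\infty$. Suppose that for infinitely many $M=2^m$ there is an $M$-type input $X=\Delta J$, with $J$ integer valued, such that*

$$
|J|\le e^{(\lambda+o(1))\sqrt L}\qquad\text{and}\qquad D(X)\le M^{-\beta}.
$$

*Then $\beta\le\rho(\lambda)$.*

The proof occupies this section. Assume that $\beta>\rho(\lambda)$, so that $\beta>2$. The positive root $c_0$ of $\frac34c^2=1+c\lambda$ satisfies $2(1+c_0\lambda)=\rho(\lambda)$. We can therefore fix $c$ slightly above $c_0$, and $\epsilon>0$, such that

$$
1+c\lambda<\tfrac34c^2,\qquad 1+c\lambda<\beta/2-\epsilon. \tag{8}
$$

Put $v=s/\Delta^2$ and $T=\lfloor c\sqrt L/2\rfloor$.

### A. Moments

**Lemma 2.** *Uniformly for $k\le2T$,*

$$
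|\mathbb EX^k-s^{k/2}\,\mathbb EG^k|\le M^{-\beta/2+o(1)}.
$$

*Moreover, $1/v=O(L)$ and $\ln v\le(2\lambda+o(1))\sqrt L$.*

*Proof.* A mass point $x\ge0$ gives $\Pr(Y\ge x)\ge1/(2M)$. By (1) and the triangle inequality in $L^2[x,\infty)$, we get $\int_x^\infty q\ge1/(4M)$ for large $M$. Negative points are treated alike. Hence $|X|\le C\sqrt L$.

The polynomial $\psi_k(y)=\mathbb E(y+iG)^k$ satisfies $\mathbb E\psi_k(x+Z)=x^k$. By the inequalities of Jensen and Minkowski,

$$
\int\psi_k^2\,q\le(CL)^k,\qquad\int\psi_k^2\,p_Y\le(CL)^k\qquad(k\le L). \tag{9}
$$

The moment difference is $\int\psi_k(p_Y-q)$. By Cauchy–Schwarz and (1), its modulus is at most $2(CL)^{k/2}M^{-\beta/2}$. This proves the first claim, since $T\ln L=o(L)$.

In particular $\mathbb EX^2\to s$. Thus $\Delta\le\max|X|$ and $v\le2\,\mathbb EJ^2$ for large $M$, which gives the bounds on $v$. $\blacksquare$

Define

$$
S_k=M\,\mathbb EJ^k,\qquad u_j=\frac{S_{2j}}{(2j-1)!!},\qquad W=(2T-1)!!,\qquad U_j=Wu_j .
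$$

Each $S_k$ is the sum of the $k$th powers of $M$ integers, one for each label. Hence $U_0,\dots,U_T$ are integers, and $u_0=M$. We have $W=M^{o(1)}$ and $\max\{1,v\}^T\le M^{c\lambda+o(1)}$. Lemma 2 and (8) therefore give, for $0\le j\le T$ and large $M$,

$$
|U_j-WMv^j|\le M^{-\epsilon},\qquad WMv^j\le M^{1+c\lambda+o(1)}. \tag{10}
$$

### B. An Exact Recurrence

**Lemma 3.** *For large $M$ there is a polynomial $P=\sum_{i=0}^dP_ix^i$ with coprime integer coefficients and degree $1\le d=O(1)$ such that*

$$
\sum_{i=0}^dP_iu_{j+i}=0\qquad(0\le j\le T-d), \tag{11}
$$

$$
P_0\ne0,\qquad |P_0|^{T-2d}\le M^{1+c\lambda+o(1)}. \tag{12}
$$

*Proof.* *Step 1: a recurrence exists.* Fix an integer $r$ with $r\epsilon/2>1+c\lambda$. There are at least $M^{(r+1)\epsilon/2}$ polynomials of degree at most $r$ with integer coefficients in $[0,M^{\epsilon/2}]$. Their values at $v$ lie in an interval of length $M^{\epsilon/2+o(1)}$. The difference of two of them is therefore a polynomial $F\ne0$ with

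$$
|F_i|\le M^{\epsilon/2},\qquad |F(v)|\le M^{-r\epsilon/2+o(1)}.
$$

For $0\le j\le T-\deg F$, (10) gives

$$
\Bigl|\sum_iF_iU_{j+i}\Bigr|\le M^{1+c\lambda-r\epsilon/2+o(1)}+(r+1)M^{-\epsilon/2}<1 .
$$

These sums are integers, so they vanish.

Extend $U_0,\dots,U_T$ by this recurrence to an infinite rational sequence. The polynomials whose recurrences hold for the whole sequence form an ideal of $\mathbb Q[x]$. Let $P$ be a generator with coprime integer coefficients. It satisfies (11), and $1\le d\le r$ because $U_0\neq0$. By Gauss's lemma, $P$ divides $F$ in $\mathbb Z[x]$. The Mahler measure bound for integer factors then gives

$$
\sum_i|P_i|\le2^r\sum_i|F_i|\le CM^{\epsilon/2}.
$$

*Step 2: $P_0\ne0$.* Suppose $P=x\tilde P$. Then $\sum_i\tilde P_iU_{j+i}=0$ for all $j\ge1$. By (10),

$$
\Bigl|\sum_i\tilde P_iU_i\Bigr|=\Bigl|\sum_i\tilde P_i\Bigl(U_i-\frac{U_{i+1}}v\Bigr)\Bigr|\le C\Bigl(1+\frac1v\Bigr)M^{-\epsilon/2}<1 .
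$$

So the sum also vanishes for $j=0$, which contradicts the minimality of $P$.

*Step 3: Hankel determinants.* Let $H_j=\det(U_{j+i+k})_{0\le i,k<d}$. If $H_0=0$, some nontrivial combination of the first $d$ shifts of the sequence begins with $d$ zeros. By the recurrence it then vanishes identically, again contradicting minimality. Since $H_{j+1}=\pm(P_0/P_d)H_j$, all $H_j$ are nonzero.

Now take $j=T-2d$. Subtract from every row but the first $v$ times the original preceding row. By (10), the new rows have entries of modulus at most $(1+v)M^{-\epsilon}\le1$. Hence

$$
0<|H_j|\le M^{1+c\lambda+o(1)}. \tag{13}
$$

*Step 4: $P_0^{\,j}$ divides $H_j$.* Let $\Lambda$ be the group of integer polynomials of degree below $j+d$, modulo the subgroup generated by $P,xP,\dots,x^{j-1}P$. It is torsion free by Gauss's lemma, so $\Lambda\cong\mathbb Z^d$.

The polynomials $P,\dots,x^{j-1}P,x^j,\dots,x^{j+d-1}$ have a triangular coefficient matrix with determinant $P_0^{\,j}$. Thus $x^j,\dots,x^{j+d-1}$ generate a subgroup of index $|P_0|^j$ in $\Lambda$.

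The assignment $x^i\mapsto(U_i,\dots,U_{i+d-1})$ uses only indices up to $T$, and by (11) it defines a homomorphism $\Lambda\to\mathbb Z^d$. Its determinant on $x^j,\dots,x^{j+d-1}$ is $H_j$. So $H_j$ is a multiple of $P_0^{\,j}$, and (13) gives (12). $\blacksquare$

### C. Congruences

**Lemma 4.** *Fix $0<\delta<1/2$. For large $M$, every prime $p\in[\delta T,(2-\delta)T]$ divides $P_0$. If in addition $p\le(1-\delta)T$, then $p^2$ divides $P_0$.*

*Proof.* Call a rational number *$p$-integral* if its denominator is prime to $p$. Divisibility refers to the ring of these numbers. We use the following observation.

$(*)$ If a finite $p$-integral sequence satisfies the recurrence with coefficients $P_i$, and its first $d$ terms are divisible by $p$, then so are all its terms, except possibly the last $d$.

To see this, take the largest $i$ with $p\nmid P_i$, solve the recurrence modulo $p$ for the corresponding term, and use induction.

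The exponent $\ell$ of $p$ in $W$ is at most $2T/(p-1)=O(1)$, and $p^\ell u_j$ is $p$-integral for $j\le T$. The numbers $u_0,\dots,u_d$ are themselves $p$-integral, since $p>2d$ for large $M$. Apply $(*)$ and divide by $p$, and do so $\ell$ times. This shows that $u_j$ is $p$-integral for all $j\le T-\ell d$.

Let $1\le j\le d$. By Fermat's little theorem,

$$
(2j-1)!!\,u_j=S_{2j}\equiv S_{2j+p-1}=(2j+p-2)!!\;u_{j+(p-1)/2}\equiv0\pmod p .
$$

The last step holds because the double factorial contains the factor $p$ and $j+(p-1)/2\le T-\ell d$. So $p$ divides $u_1,\dots,u_d$. The first instance of (11) reads

$$
P_0M=-(P_1u_1+\dots+P_du_d). \tag{14}
$$

Since $M$ is a power of two, $p\mid P_0$.

Now let $p\le(1-\delta)T$. By $(*)$, $p$ divides $u_j$ for $1\le j\le T-(\ell+1)d$. Summing $J^{2j-2}(J^p-J)^2$ over the labels gives

$$
S_{2j}\equiv2S_{2j+p-1}-S_{2j+2p-2}\pmod{p^2}.
$$

For $1\le j\le d$, each power sum on the right is a double factorial divisible by $p$ times some $u_i$ divisible by $p$. Hence $p^2$ divides $u_1,\dots,u_d$, and (14) gives $p^2\mid P_0$. $\blacksquare$

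### D. Proof of Proposition 4

By Lemma 4 and the prime number theorem,

$$
\ln|P_0|\ge(2-2\delta)T+(1-2\delta)T-o(T).
$$

Insert this in (12) and use $T^2\sim c^2L/4$. The result is $(3-4\delta)c^2/4\le1+c\lambda$. For small $\delta$ this contradicts (8). $\blacksquare$

## V. Exponent-Optimal $M$-type pmf

### A. Algorithm

The construction starts from a truncated and sampled Gaussian, and corrects it so that the first $K$ terms of (7) vanish. It then rounds in a basis of finite differences, which the channel attenuates.

Fix $0<\beta<\alpha(s)$. Choose a design SNR $s'>s$ and numbers $\beta<\beta_1<\beta_2<\alpha':=\alpha(s')$. *In Secs. V-A and V-B, the quantities $\gamma,q,\tau,a$ and $\|\cdot\|_\chi$ are taken at $s'$.* For a parameter $v>0$, put

$$
\Delta=\sqrt{\frac{s'}v},\quad A=\sqrt{\frac{2s'\beta_2L}{\alpha'}},\quad N=\Bigl\lfloor\frac A\Delta\Bigr\rfloor,\quad K=\Bigl\lceil\frac{\beta_1L}{2\tau}\Bigr\rceil,\quad R=\Bigl\lfloor\Bigl(1-\frac{\beta_2}{\alpha'}\Bigr)\frac L2\Bigr\rfloor .
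$$

**Algorithm 1.**

1. Find $f^*\in V_K$ such that, for all $k<K$,
$$\Delta\sum_{|j|\le N}\bigl(1+f^*(aj\Delta)\bigr)h_k(aj\Delta)=\int h_k(ax)\,dx .$$
2. Put $\tilde w_j=\Delta\,(1+f^*(aj\Delta))\,\gamma(j\Delta)$ for $|j|\le N$, and normalize to a pmf $w$.
3. Expand
$$M\sum_{|j|\le N}w_jz^j=\sum_{k=0}^{R-1}y_k(z-1)^k+\sum_{j=-N}^{N-R}y_j'\,z^j(z-1)^R .$$
4. Round each $y_k$ and $y_j'$ to a nearest integer. Write the result as $\sum_jc_jz^j$.
5. Map $c_j$ labels to the point $j\Delta$, and rescale the constellation to power $s$.

The accuracy depends on the Gaussian binomial moments

$$
B_k(v)=\mathbb E\binom{\sqrt v\,G}{k}.
$$

**Proposition 5.** *Let $v$ and the integer $\kappa\ge0$ depend on $M$ in such a way that*

$$
v/L\to\infty,\qquad\ln v=o(L),\qquad\kappa\ln L=o(L),\qquad MB_k(v)\in\mathbb Z\quad(0\le k\le\kappa).
$$

*For large $M$, Algorithm 1 returns an $M$-type input on PAM with at most $3\sqrt{vL}$ points whose gap is at most*

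$$
M^{-\beta}+M^{-2+o(1)}v^{-\kappa}.
$$

### B. Proof of Proposition 5

One lemma treats Steps 1 and 2, and another treats Steps 3 and 4. We identify a sequence indexed by $j$ with a measure on the points $j\Delta$. The hypotheses imply $\Delta\sqrt L\to0$ and $\Delta=M^{-o(1)}$. For large $M$ they also imply $\kappa<R\le N$ and $2N+1\le3\sqrt{vL}$.

**Lemma 5.** *For large $M$, Step 1 has a unique solution, and*

$$
\min_jw_j\ge M^{-\beta_2/\alpha'-o(1)},\qquad\|w-\gamma\|_\chi\le M^{-\beta_1/2+o(1)} .
$$

*Proof.* Put $\delta=a\Delta$. Then $\delta\sqrt K\to0$ and $(N\delta)^2\sim2K\beta_2/\beta_1$. Fix $\eta>0$ such that $(N\delta)^2\ge(2+\eta)K$ for large $M$, and fix $\theta>0$ with $2\theta<(2+\eta)\tanh\theta$. By (5) and Cauchy–Schwarz, there is $c'>0$ such that every $f\in V_K$ satisfies

$$
|f(\xi)|\le C\|f\|_2\,e^{\theta K-\frac12\xi^2\tanh\theta}\le C\|f\|_2\,e^{-c'\xi^2}\qquad\text{for }\xi^2\ge(2+\eta)K .
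$$

The Fourier transform $\hat f$ obeys the same bound. Consider Poisson's formula

$$
\delta\sum_{j\in\mathbb Z}f(j\delta)=\sqrt{2\pi}\sum_{l\in\mathbb Z}\hat f(2\pi l/\delta).
$$

The bound covers the terms with $|j|>N$ and those with $l\ne0$. Hence, for some $c''>0$,

$$
\Bigl|\delta\sum_{|j|\le N}f(j\delta)-\int f\Bigr|\le e^{-c''K}\|f\|_2 . \tag{15}
$$

The same argument applies to $f(\xi/\sqrt2)^2\in V_{2K}$ with step $\sqrt2\,\delta$. By (4), this function has $L^2$ norm at most $2\sqrt K\|f\|_2^2$. Therefore, uniformly on $V_K$,

$$
\delta\sum_{|j|\le N}f(j\delta)^2=(1+o(1))\|f\|_2^2 .
$$

So $\delta\sum_{|j|\le N}f(j\delta)g(j\delta)$ is an inner product on $V_K$. Step 1 asks for the element that represents the functional in (15), up to sign. This element exists, is unique, and has $\|f^*\|_2\le2e^{-c''K}$. By (4), $\|f^*\|_\infty\to0$.

For $\nu=\tilde w-\gamma$, the integrals in (7) vanish for $k<K$. The others are $O(\sqrt L)$, because $|h_k|\le1$ and $|\int h_k|=\sqrt{2\pi}\,|h_k(0)|$. Thus

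$$
\|\tilde w-\gamma\|_\chi^2\le CLe^{-2\tau K}\le CLM^{-\beta_1}.
$$

Since $|\sum_j\tilde w_j-1|\le\|\tilde w-\gamma\|_\chi$ and $\|\gamma\|_\chi=1$, normalization costs only a constant factor. Finally, $w_j\ge\Delta\gamma(A)/2=M^{-\beta_2/\alpha'-o(1)}$. $\blacksquare$

**Lemma 6.** *For large $M$, $\mu=(c_j/M)_j$ is an $M$-type pmf, and*

$$
\|\mu-w\|_\chi\le M^{o(1)}\bigl(M^{-\beta_1/2}+M^{-1}v^{-\kappa/2}\bigr).
$$

*Proof.* Taylor expansion at $z=1$ shows that the $2N+1$ Laurent polynomials in Step 3 are linearly independent. So the expansion exists and is unique, and

$$
y_k=M\sum_jw_j\binom jk .
$$

The $c_j$ are integers. They sum to $M$, since $y_0=M$ is unchanged by rounding. Moreover,

$$
|c_j-Mw_j|\le\tfrac12\sum_{k<R}2^k+\tfrac12\,2^R\le2^R .
$$

By Lemma 5 this is less than $Mw_j$, so $c_j\ge0$.

To bound the error, put $\Phi(x)=\varphi(\cdot-x)/\sqrt q$. This is an entire $L^2$-valued function, and a Gaussian integral gives

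$$
\|\Phi(x)\|_2^2=C\exp\Bigl(\frac{(\operatorname{Re}x)^2}{1+2s'}+(\operatorname{Im}x)^2\Bigr)\le Ce^{|x|^2}.
$$

Cauchy's estimate on a circle of radius $\sqrt k$ yields $\|\Phi^{(k)}(x)\|_2\le C(e\sqrt k)^ke^{x^2}$ for real $x$ and $k\ge1$.

Let $\zeta=e\Delta\sqrt L$, so that $\zeta\to0$. The measure with generating function $z^j(z-1)^k$ corresponds to a $k$th difference of $\Phi$ with step $\Delta$. For $k\le L$, its $\chi$-norm is therefore at most $C\zeta^k\max e^{x^2}$, where $x$ ranges over $[j\Delta,(j+k)\Delta]$. Hence

$$
\|\mu-w\|_\chi\le\frac CM\Bigl(e^{R^2\Delta^2}\sum_{k<R}\zeta^k\operatorname{dist}(y_k,\mathbb Z)+(2N+1)\,e^{A^2}\zeta^R\Bigr). \tag{16}
$$

Here $R^2\Delta^2=o(L)$. The last term is smaller than every fixed power of $M$, because $Ne^{A^2}=M^{O(1)}$, $R$ is of order $L$, and $\zeta\to0$. The terms of the sum with $k>\kappa$ add up to at most $\zeta^\kappa=M^{o(1)}v^{-\kappa/2}$.

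For $k\le\kappa$, the number $MB_k(v)$ is an integer, so

$$
\operatorname{dist}(y_k,\mathbb Z)\le M\Bigl|\int\binom{x/\Delta}{k}(w-\gamma)(dx)\Bigr|\le M\Bigl(\frac{\sqrt{CL}}\Delta\Bigr)^k\|w-\gamma\|_\chi .
$$

The second inequality uses two facts. The moduli of the coefficients of the polynomial $\binom xk$ sum to $1$. Also, by the first bound in (9), which involves only $q$,

$$
\Bigl|\int x^i\,d\nu\Bigr|=\Bigl|\int\psi_i\,(\nu*\varphi)\Bigr|\le(CL)^{i/2}\|\nu\|_\chi .
$$

The terms with $k\le\kappa$ thus contribute at most $M^{o(1)}(CL)^\kappa\|w-\gamma\|_\chi\le M^{-\beta_1/2+o(1)}$ to (16). $\blacksquare$

It remains to treat Step 5. Let $X\sim\mu$ and $s''=\mathbb EX^2$. The two lemmas give $\|\mu-\gamma\|_\chi\to0$, so $s''\to s'$. Hence $\sigma=\sqrt{s/s''}<1$ for large $M$. The variable $\sigma X+Z$ has the law of $\sigma(X+Z)+\sqrt{1-\sigma^2}\,G$. Therefore

$$
D(\sigma X)\overset{\text{(a)}}\le\mathbb D\bigl(p_{X+Z}\Vert\mathcal N(0,1+s'')\bigr)\overset{\text{(b)}}\le\mathbb D\bigl(p_{X+Z}\Vert\mathcal N(0,1+s')\bigr)\le\|\mu-\gamma\|_\chi^2 .
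$$

Here (a) is data processing, and (b) holds because the closest centered Gaussian has the matching second moment. Lemmas 5 and 6 and $\beta_1>\beta$ now give the stated bound. $\blacksquare$

### C. Choice of the Spacing

For binary labels, the integrality condition of Proposition 5 must be met through the choice of $v$. Define

$$
\ell_\kappa=\operatorname{lcm}(1,\dots,\kappa),\qquad Q_\kappa=\ell_\kappa^2\Big/\prod_{\kappa/2<p\le\kappa}p,
$$

where $p$ runs over primes. The prime number theorem gives $\ln Q_\kappa\sim3\kappa/2$.

**Lemma 7.** *Let $4\le\kappa\le m$, $r=\lfloor2m/\kappa\rfloor-2$ and $v=2^{-r}Q_\kappa$. Then $2^mB_k(v)\in\mathbb Z$ for $0\le k\le\kappa$.*

*Proof.* We have $B_0=1$. For $k\ge1$, $k!\,B_k(v)$ is an integer polynomial in $v$ of degree at most $k/2$ with zero constant term. We check each prime $p$.

- If $p=2$, its exponent in the denominator of $B_k(v)$ is at most $k+rk/2\le m$.
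- If $p>\kappa$, it divides neither $k!$ nor the denominator of $v$.
- If $\kappa/2<p\le\kappa$, it divides $k!$ at most once, and it divides the numerator of $v$.
- If $2<p\le\kappa/2$, write $\binom xk=\frac xk\prod_{i=1}^{k-1}(\frac xi-1)$. This is an integer polynomial in $x/\ell_\kappa$. So $B_k(v)$ is an integer polynomial in $v/\ell_\kappa^2$, which is $p$-integral. $\blacksquare$

### D. Complexity

Step 1 is a linear system of size $K=O(L)$. Steps 3 and 4 take $O(NR)$ operations. For $M=2^m$ and $n=2N+1$ points, the mapping is found with $O(nm^2)$ operations on real numbers.

## VI. Probabilistic versus Geometric Shaping

### A. Proof of Proposition 1

By passing to subsequences, we may assume that $\ln n/\sqrt L\to\lambda\in[0,\infty]$. Put $\rho(\infty)=\infty$. A PAM input has the form $\Delta J$ with integer $|J|<n$. Propositions 3 and 4 therefore bound the exponent from above by $\min\{\alpha(s),\rho(\lambda)\}$. Now fix a positive $\beta$ below this minimum.

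If $\beta\le2$, apply Proposition 5 with $\kappa=0$ and $v=\min\{n^2/(9L),L^2\}$. Here $v/L\to\infty$ because $n/m\to\infty$. At most $n$ points are used, and the gap is at most $M^{-\beta+o(1)}$.

If $\beta>2$, fix $\beta<\beta'<\rho(\lambda)$. Take $\kappa=\lfloor\sqrt{2\beta'L/3}\rfloor$ and $v$ as in Lemma 7. Then

$$
\ln v=\frac{3\kappa}2-\frac{2L}\kappa+o(\sqrt L)=(\beta'-2+o(1))\frac L\kappa=\bigl(2\rho^{-1}(\beta')+o(1)\bigr)\sqrt L .
$$

The hypotheses of Proposition 5 hold. Since $\rho^{-1}(\beta')<\lambda$, we have $3\sqrt{vL}\le n$ for large $M$. Also $M^{-2}v^{-\kappa}=M^{-\beta'+o(1)}$, so the gap is again at most $M^{-\beta+o(1)}$. This proves the formula for $D(M,n)$.

For $D_{\rm geo}$, the converse is Proposition 3. For the other direction, split each point of probability $c_j/M$ into $c_j$ nearby points and rescale. Power and mutual information are continuous in the positions, so $D_{\rm geo}(M)\le D(M,M)=M^{-\alpha(s)+o(1)}$. $\blacksquare$

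### B. Proof of Proposition 2

Let $M=r!$, so that $r\sim L/\ln L$. Take

$$
v=\bigl\lfloor\min\{n^2/(9L),\,e^{\sqrt L}\}\bigr\rfloor,\qquad\kappa=\lceil\alpha(s)L/\ln v\rceil .
$$

Then $\ln v/\ln L\to\infty$. Hence $\kappa\ln L=o(L)$, and $\kappa\le r$ for large $M$. Because $v$ is an integer and $k!$ divides $M$, we have $MB_k(v)\in\mathbb Z$ for $k\le\kappa$. Since $v^{-\kappa}\le M^{-\alpha(s)}$, Proposition 5 attains every exponent below $\alpha(s)$. Proposition 3 excludes larger ones. $\blacksquare$

### C. Summary

The answer to Q2 follows from Proposition 1.

**Proposition 6.** *Fix $s>0$, and let $M=2^m\to\infty$.*

1. *For each $\beta<\min\{\alpha(s),2\}$ there is an integer $C$ such that $D(M,Cm)\le2^{-\beta m}$ for large $m$. This range always includes some $\beta>1$.*
2. *If $s\ge s^*$ and $n/m\to\infty$, PAM attains the exponent of geometric shaping.*
3. *If $s<s^*$ and $n/m\to\infty$, PAM attains that exponent if and only if*
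$$\liminf\frac{\ln n}{\sqrt{\ln M}}\ge(\alpha(s)-2)\sqrt{\frac3{8\alpha(s)}} .$$

*Proof.* If item 1 failed, there would be $m_1<m_2<\cdots$ with $D(2^{m_j},jm_j)>2^{-\beta m_j}$, contrary to Proposition 1. Items 2 and 3 follow from Proposition 1 and (3). $\blacksquare$

The table evaluates the exponents at four SNRs.

| SNR | Geometric shaping | PAM with $n/m\to\infty$ and $\ln n=o(\sqrt m)$ |
|---|---|---|
| $5$ dB | 1.193 | 1.193 |
| $0$ dB | 1.521 | 1.521 |
| $s^*\approx-3.92$ dB | 2 | 2 |
| $-10$ dB | 3.102 | 2 |

At $-10$ dB, closing the difference takes $\log_2n\approx0.46\sqrt m$.

### D. Conclusions

Probabilistic shaping exceeds the scaling $2^{-m}$ asked for in [3], with a number of points of the same order as in the binomial scheme. At low SNR and with binary labels, it matches the best geometric shaping only with superpolynomially many points. These statements are asymptotic and make no claim for small $m$.

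Two cases are not settled here. The first is the exact exponent when $n/m$ tends to a positive constant. The second is that of equidistant constellations with an arbitrary real offset, for which a weaker barrier still holds. If $X'$ is an independent copy of such an input $X$, then $X-X'$ is $M^2$-type and lies on a lattice through the origin. It inherits the conclusions of Lemma 2 with variance $2s$, and the rest of Sec. IV uses nothing else about the channel. The exponent is therefore at most $2\rho(\lambda/\sqrt2)$. Whether the bound $\rho(\lambda)$ itself holds for all offsets remains open.
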